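# A STUDENT INEQUALITY FOR THE DEPENDENT WILD BOOTSTRAP OF THE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

We study the dependent wild bootstrap for the empirical process without requiring its bandwidth to be small relative to the sample size. Each replicate is divided by the sample standard deviation of an independent copy of the Gaussian multipliers. The data are stationary and absolutely regular with $\sum r^2\beta(r)<\infty$, a continuous marginal and a non-degenerate limit process. For standard multiplier covariances and any bandwidth tending to infinity, we prove that every limit law of the resulting $p$-value lies below the uniform law in convex order. Hence the Kolmogorov-Smirnov band given by the largest of $B$ replicates has asymptotic coverage at least $B/(B+1)$, and this bound is sharp. The band given by the upper $\gamma$-quantile has asymptotic coverage at least $1-2\gamma$. An explicit variant has asymptotic coverage at least $1-\gamma$ and is asymptotically the usual band when the bandwidth is $o(n)$. The main tool is a new comparison inequality for Gaussian vectors. For i.i.d. Gaussian observations in a separable Banach space, it yields the same coverage bounds at every sample size $n\ge2$.

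## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a stretch of a stationary time series with marginal distribution function $F$ and empirical distribution function $F_n$. Confidence bands for $F$ require the distribution of $T_n=\sup_x|G_n(x)|$, where $G_n=\sqrt n(F_n-F)$. Under dependence, the limit of $T_n$ involves an unknown covariance function. Doukhan, Lang, Leucht and Neumann (2015) showed that its law is consistently estimated by the dependent wild bootstrap of Shao (2010), provided that the bandwidth satisfies $l_n\to\infty$ and $l_n/n\to0$. Related multiplier schemes are treated by Bücher and Kojadinovic (2016) and Palm and Nagler (2025).

The two requirements on $l_n$ pull in opposite directions. A short bandwidth misses part of the dependence, while a long one makes the bootstrap law noisy. The second effect is visible in Table I of Doukhan *et al.* (2015). With 240 independent observations and autoregressive multipliers, the size of a nominal 5% test rises from 0.079 to 0.131 as $l_n$ grows from 8 to 30.

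For a scalar parameter, the remedy is known. If $l_n/n\to b>0$, the studentized mean has a pivotal limit of Student type (Kiefer and Vogelsang, 2005). Shao and Politis (2013) carried this idea over to subsampling and the block bootstrap. They found that pivotality is lost for vector parameters and for the distribution function. They therefore added a second round of subsampling, whose own bandwidth must again be $o(n)$.

Exact asymptotic levels can also be obtained from symmetries of a few disjoint blocks, as in Canay, Romano and Shaikh (2017). There, the number of blocks restricts the attainable levels, and the critical value depends on the hypothesis tested. For independent Gaussian vectors, Arlot, Blanchard and Roquain (2010) constructed non-asymptotic resampling confidence balls whose radii contain remainder terms. Approximation bounds for the Gaussian multiplier bootstrap, such as those of Chernozhukov, Chetverikov and Kato (2013) and Giessing (2023), are informative when the effective sample size is large. If $l_n$ is of order $n$, the effective sample size $n/l_n$ stays bounded.

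We show that a sharp distribution-free inequality takes the place of the missing pivot. Divide each bootstrap replicate by the sample standard deviation of a fresh set of multipliers, and let $p_n$ be the resulting $p$-value. Under the mixing condition of Doukhan *et al.* (2015), a regularity condition on the multipliers and non-degeneracy of the limit, we prove that

$$\limsup_{n\to\infty}E\psi(p_n)\le\int_0^1\psi(u)\,du\qquad\text{for all continuous convex }\psi. \tag{1.1}$$

The only condition on the bandwidth is $l_n\to\infty$. The choice $\psi(u)=(1-u)^{19}$ shows that the largest of 19 replicates gives a band with asymptotic coverage at least 95%, even if $l_n=n$. For the ordinary quantile rule, (1.1) gives only twice the nominal error probability. We therefore also construct a quantile rule that keeps the nominal level and loses nothing asymptotically when $l_n/n\to0$.

Behind (1.1) is an inequality that does not refer to time series. Let $S=\sum_j\zeta_jW_j$, with independent standard normal scalars $\zeta_j$ and centered Gaussian vectors $W_j$. Then $P(\|S\|>t\mid W_1,W_2,\dots)$ is smaller in convex order than $P(\|S\|>t\mid\zeta_1,\zeta_2,\dots)$. For identically distributed data, this means that estimating a whole covariance operator perturbs a tail probability no more than estimating a single scale factor does. We derive the inequality from the S-inequality of Latała and Oleszkiewicz (1999) by a replacement argument of Lindeberg type.

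Section 2 lists the assumptions and Section 3 contains the main results. Section 4 treats confidence bands, tests, von Mises statistics and Gaussian samples. Sharpness is discussed in Section 5, and the proofs are in Section 6.

## 2. ASSUMPTIONS, KNOWN LIMIT THEOREMS

Our condition on the data is the following.

(A1) $(X_t)_{t\in\mathbb Z}$ is strictly stationary, $F$ is continuous, and the coefficients of absolute regularity satisfy $\sum_{r\ge1}r^2\beta(r)<\infty$.

With multipliers $\varepsilon_1,\dots,\varepsilon_n$, whose dependence on $n$ is suppressed, and their average $\bar\varepsilon$, the bootstrap process is

$$G_n^*(x)=\frac1{\sqrt n}\sum_{t=1}^n\big(\mathbb 1(X_t\le x)-F_n(x)\big)\varepsilon_t=\frac1{\sqrt n}\sum_{t=1}^n\big(\mathbb 1(X_t\le x)-F(x)\big)(\varepsilon_t-\bar\varepsilon).$$

(A2) The multipliers are independent of the data and form a centered stationary Gaussian sequence with variance 1 and autocovariance $A_n$. There are numbers $1\le l_n\to\infty$ and constants $q\in(0,2]$, $0<c\le C<\infty$ such that $\sum_{r=0}^{n-1}|A_n(r)|\le Cl_n$ and
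$$c(r/l_n)^q\le1-A_n(r)\le C(r/l_n)^q,\qquad1\le r\le\min(l_n,n-1).$$

There is no upper bound on $l_n$. Examples are the autoregressive multipliers with $A_n(r)=e^{-r/l_n}$, the moving averages with $A_n(r)=(1-r/l_n)_+$, and $A_n(r)=e^{-(r/l_n)^2}$. We write $P^*$ for probability given the data.

**Theorem 2.1** (Rio, 1998; Doukhan *et al.*, 2015, Theorems 2.1 and 3.1)**.** Let (A1) hold.

(i) $G_n$ converges weakly, in the supremum metric, to a tight centered Gaussian process $G$ with continuous paths and covariance $\sum_{r\in\mathbb Z}\operatorname{cov}(\mathbb 1(X_0\le x),\mathbb 1(X_r\le y))$.

(ii) If (A2) holds and $l_n/n\to0$, the bounded Lipschitz distance between the conditional law of $G_n^*$ and the law of $G$ tends to zero in probability.

We consider statistics $T_n=\|G_n\|$ of the following kind.

(A3) $\|h\|=\sup_{k\in\mathbb N}|\int h\,dm_k|$, where the $m_k$ are signed Borel measures on $\mathbb R$ with uniformly bounded total variation, and $P(\|G\|>0)>0$.

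**Remark 1.**

(i) The Kolmogorov-Smirnov and Kuiper statistics have this form, as does the square root of the Cramér-von Mises statistic.

(ii) Since $G$ is tight, it takes values in a separable Banach space. Let $W$ be any centered Gaussian vector in such a space, and $\|\cdot\|$ a continuous seminorm with $P(\|W\|>0)>0$. Then $\|W\|$ dominates the modulus of a non-degenerate normal variable. Its distribution function is positive on $(0,\infty)$, since the origin lies in the support of $W$, and it is log-concave there (Borell, 1974). It is therefore continuous and strictly increasing on $[0,\infty)$ and vanishes at 0.

## 3. A STUDENT VERSION OF THE DEPENDENT WILD BOOTSTRAP

### 3.1. The method

Let $R_n=\{n^{-1}\sum_t(\varepsilon_t-\bar\varepsilon)^2\}^{1/2}$, and let $R_n'$ be the same quantity computed from an independent copy of the multipliers. We define

$$T_n^*=\frac{\|G_n^*\|}{R_n'},\qquad p_n=P^*(T_n^*\ge T_n). \tag{3.1}$$

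Given the data, $G_n^*/R_n'$ is a process of Student type. Such processes have been used to allow for covariance estimation in confidence bands for functional data; see Liebl and Reimherr (2023). For a scalar mean, (3.1) amounts to the calibration of Kiefer and Vogelsang (2005).

For bounded random variables, $Y\le_{cx}Y'$ means that $E\psi(Y)\le E\psi(Y')$ for all continuous convex $\psi$. Equivalently, $EY=EY'$ and $E(Y-a)_+\le E(Y'-a)_+$ for all $a$. Throughout, $U$ is uniform on $[0,1]$, and $\mathcal G$ is the class of bounded, non-decreasing, left-continuous functions on $[0,\infty)$.

### 3.2. A comparison inequality for Gaussian vectors

In this subsection, $\mathbb B$ is a separable Banach space with a continuous seminorm $\|\cdot\|$. We begin with a single product.

**Lemma 3.1.** Let $W$ be a centered Gaussian vector in $\mathbb B$ and $\zeta$ an independent standard normal variable. Let $\mathcal C\subset\mathbb B$ be closed, convex and symmetric. If a Borel set $D$ and $z\in[0,\infty]$ satisfy $P(W\in D)=P(|\zeta|\le z)$, then
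$$P(\zeta W\in\mathcal C,\ W\in D)\le P(\zeta W\in\mathcal C,\ |\zeta|\le z).$$

The event $\{|\zeta|\le z\}$ does not depend on $\mathcal C$. The lemma can thus be integrated over families of convex sets, and this allows the passage to sums.

**Theorem 3.1.** Let $W_1,\dots,W_K$ be centered Gaussian vectors in $\mathbb B$ and $\zeta_1,\dots,\zeta_K$ standard normal variables, all independent. Put $S=\sum_j\zeta_jW_j$. Then, for every $g\in\mathcal G$,
$$E\big[g(\|S\|)\mid W_1,\dots,W_K\big]\ \le_{cx}\ E\big[g(\|S\|)\mid\zeta_1,\dots,\zeta_K\big].$$

The following notion lets us treat finite samples and limits together. Let $T>0$ have a continuous law. Let $\mu$ be a random probability measure on $[0,\infty)$ that is independent of $T$, and let $\nu$ be a non-random probability measure on $(0,\infty)$. We call $(T,\mu,\nu)$ *dominated* if, for $R\sim\nu$,

$$\int g\,d\mu\ \le_{cx}\ \bar g(R)\quad\text{for all }g\in\mathcal G,\qquad\text{where }\bar g(r)=Eg(rT). \tag{3.2}$$

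**Corollary 3.1.** Let $Y_1,\dots,Y_n$, $n\ge2$, be i.i.d. Gaussian in $\mathbb B$ with mean $\vartheta$ and $P(\|Y_1-\vartheta\|>0)>0$. Let $(\varepsilon_1,\dots,\varepsilon_n)$ be any centered Gaussian vector, independent of the sample, with $ER_n^2>0$. Put $T=\sqrt n\|\bar Y-\vartheta\|$. Let $\mu$ be the conditional law of $\|n^{-1/2}\sum_t(Y_t-\bar Y)\varepsilon_t\|$ given the sample, and $\nu$ the law of $R_n$. Then $(T,\mu,\nu)$ is dominated.

Define $p(t,\mu,\nu)=(\mu\otimes\nu)\{(y,r):y\ge tr\}$. Spaces of probability measures carry the topology of weak convergence.

**Lemma 3.2.** Let $(T,\mu,\nu)$ be dominated.

(i) The map $p$ is almost surely continuous at $(T,\mu,\nu)$, and $p(T,\mu,\nu)\le_{cx}U$.

(ii) If $\gamma,\eta>0$, $r\ge0$ and $\nu((0,r))\le\eta$, then $P\{\mu((rT,\infty))\le\gamma\}\le(\sqrt\gamma+\sqrt\eta)^2$.

### 3.3. Asymptotics for arbitrary bandwidths

When $l_n$ is at least of order $n$, the multipliers are close to a step function with a bounded number of steps. The next lemma controls the error of this approximation.

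**Lemma 3.3.** Under (A1), there is a constant $C$ such that, for all $n$ and all real $w_1,\dots,w_n$,
$$E\sup_x\Big|\frac1{\sqrt n}\sum_{t=1}^nw_t\big(\mathbb 1(X_t\le x)-F(x)\big)\Big|\le C\max_t|w_t|.$$

Put $\rho_n^2=ER_n^2$. Let $\mu_n$ be the conditional law of $\|G_n^*\|/\rho_n$ and $\nu_n$ the law of $R_n/\rho_n$, so that $p_n=p(T_n,\mu_n,\nu_n)$.

**Lemma 3.4.** Under (A1)–(A3), every subsequence has a further subsequence along which $(T_n,\mu_n,\nu_n)$ converges in distribution to a dominated triple $(T,\mu,\nu)$, with $T$ distributed as $\|G\|$. If $l_n/n\to0$, then $\mu$ is the law of $\|G\|$ and $\nu=\delta_1$.

Our main result follows.

**Theorem 3.2.** Under (A1)–(A3), every continuous convex $\psi:[0,1]\to\mathbb R$ satisfies
$$\limsup_{n\to\infty}E\psi(p_n)\le\int_0^1\psi(u)\,du.$$
If in addition $l_n/n\to0$, then $p_n\xrightarrow{d}U$.

**Remark 2.** When $l_n/n$ does not tend to zero, the bootstrap law may remain random in the limit, and the limit law of $p_n$ may depend on the covariance of $G$. Theorem 3.2 bounds all these laws at once, without any further estimation.

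## 4. APPLICATIONS

### 4.1. Confidence bands and the Kolmogorov-Smirnov test

Let $M_{n,B}^*$ be the largest of $B$ conditionally independent copies of $T_n^*$, each with its own numerator and denominator. Comparing $T_n$ with $M_{n,B}^*$ is the simplest Monte Carlo test; see Hope (1968). For $\gamma\in(0,1)$, let $c_n^*(\gamma)=\inf\{x:P^*(T_n^*>x)\le\gamma\}$.

**Theorem 4.1.** Let (A1)–(A3) hold, and fix $B\in\mathbb N$ and $\gamma\in(0,1)$. Then

(i) $\limsup_nP(T_n>M_{n,B}^*)\le1/(B+1)$;

(ii) $\limsup_nP(T_n>c_n^*(\gamma))\le2\gamma$;

(iii) $M_{n,B}^*$ and $c_n^*(\gamma)$ are $O_P(1)$.

If $l_n/n\to0$, the probabilities in (i) and (ii) converge to $1/(B+1)$ and $\gamma$, respectively.

For the supremum norm, $F_n\pm M_{n,19}^*/\sqrt n$ is thus a band of width $O_P(n^{-1/2})$ with asymptotic coverage at least 95%. Rejecting $H_0:F=F_0$ when $F_0$ leaves the band gives a consistent test of asymptotic level 5%.

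The step from convex order to the factor 2 in (ii) is due to Rüschendorf (1982) and Meng (1994). Convex domination is also preserved by averaging; see Wang (2024). This makes it possible to draw the bandwidth at random.

**Corollary 4.1.** Let (A1) and (A3) hold. For each replicate, draw $l$ independently of the data from a law $\Pi_n$ on $\mathbb N$, and use multipliers with autocovariance $e^{-r/l}$ in both numerator and denominator. If $\Pi_n(\{1,\dots,L\})\to0$ for every $L$, then (1.1) and parts (i) and (ii) of Theorem 4.1 remain valid.

For instance, $\Pi_n$ may be uniform on $\{1,\dots,n\}$.

### 4.2. A quantile rule with the nominal level

The critical value $M_{n,B}^*$ retains Monte Carlo variability as $n\to\infty$. This can be avoided by replacing the random denominator with a low quantile. Put

$$\eta_n=\frac\gamma4\min\Big(\frac{l_n}n,1\Big),\qquad\gamma_n=(\sqrt\gamma-\sqrt{\eta_n})^2.$$

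Let $r_n$ be the $\eta_n$-quantile of $R_n$, which does not depend on the data. Let $d_n^*(\gamma)=\inf\{x:P^*(\|G_n^*\|>x)\le\gamma\}$ be the critical value of the unmodified bootstrap, and set $k_n^*=d_n^*(\gamma_n)/r_n$.

**Theorem 4.2.** Under (A1)–(A3), $\limsup_nP(T_n>k_n^*)\le\gamma$. If $l_n/n\to0$, then both $k_n^*$ and $d_n^*(\gamma)$ converge in probability to the $(1-\gamma)$-quantile of $\|G\|$.

### 4.3. von Mises statistics

Let $h$ be a bounded, continuous, symmetric and non-negative definite kernel on $\mathbb R^2$. Suppose that the absolute values of its rectangular increments over any finite grid sum to at most $v<\infty$. By the Cauchy-Schwarz inequality, each function in the unit ball of its reproducing kernel Hilbert space has total variation at most $\sqrt v$.

Take a dense sequence $(\varphi_k)$ in this ball and put $m_k=d\varphi_k$. If $\int h(\cdot,y)\,dF(y)\equiv0$, integration by parts gives

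$$\|G_n\|^2=\frac1n\sum_{s,t}h(X_s,X_t),\qquad\|G_n^*\|^2=\frac1n\sum_{s,t}h(X_s,X_t)(\varepsilon_s-\bar\varepsilon)(\varepsilon_t-\bar\varepsilon).$$

These are the degenerate $V$-statistic and its bootstrap version from Leucht and Neumann (2013) and Doukhan *et al.* (2015). Under (A1) and (A2), Theorems 4.1 and 4.2 apply whenever the limit of the statistic is not identically zero.

### 4.4. Gaussian samples

For Gaussian observations, no limit is needed. In the setting of Corollary 3.1, define $M_{n,B}^*$, $c_n^*$ and $d_n^*$ as above, with $n^{-1/2}\sum_t(Y_t-\bar Y)\varepsilon_t$ in place of $G_n^*$.

**Theorem 4.3.** Under the assumptions of Corollary 3.1,
$$P\big(\sqrt n\|\bar Y-\vartheta\|>M_{n,B}^*\big)\le\frac1{B+1},$$
with equality if $\mathbb B=\mathbb R$. Moreover, $P(T>c_n^*(\gamma))\le2\gamma$. If $0<\eta<\gamma$ and $r$ is the $\eta$-quantile of $R_n$, then $P\{T>d_n^*((\sqrt\gamma-\sqrt\eta)^2)/r\}\le\gamma$.

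In the Gaussian setting of Arlot *et al.* (2010), the first assertion gives a resampling confidence ball with no remainder term and no prior bound on the variances, in any dimension and any norm.

## 5. SHARPNESS

Let $(S_t)$ be the stationary symmetric Markov chain on $\{0,1\}$ with $\operatorname{corr}(S_0,S_r)=\theta^{|r|}$, where $0<\theta<1$. Let $(V_t)$ be an independent i.i.d. sequence, uniform on $[0,1]$, and put $X_t=(S_t+V_t)/2$. This process satisfies (A1) and has a uniform marginal.

**Theorem 5.1.** Let (A2) hold, and let $\|\cdot\|$ be the supremum norm.

(i) For every continuous $\psi$ on $[0,1]$,
$$\lim_{\theta\to1}\limsup_{n\to\infty}\Big|E_\theta\psi(p_n)-\int_0^1\psi(u)\,du\Big|=0.$$

(ii) Suppose that $A_n\ge0$ and $\liminf l_n/n>0$. For each $\gamma\in(0,1)$ and all $\theta$ sufficiently close to 1,
$$\liminf_{n\to\infty}P_\theta\big(T_n>d_n^*(\gamma)\big)>\gamma.$$

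By (i), the bounds in Theorems 3.2 and 4.1(i) cannot be lowered for any bandwidth sequence. By (ii), the unmodified bootstrap does need a correction.

**Remark 3.** Convex order cannot be replaced by stochastic order. In Section 4.4, take $n=2$, standard normal observations in $\mathbb R^d$ and the Euclidean norm. The $p$-value is $(2/\pi)\arctan(\|W_1\|/\|W_0\|)$ with independent standard normal vectors $W_0,W_1$, and it tends to $1/2$ as $d\to\infty$. So no factor smaller than 2 works in Theorem 4.3 for all $\gamma$ simultaneously.

We have not determined whether the factor 2 can always be dropped at conventional levels. It can be dropped for Gaussian samples when the level is small relative to the sample size.

**Proposition 5.1.** In the setting of Section 4.4, let the multipliers be i.i.d. standard normal. Let $t$ be the $(1-\gamma/2)$-quantile of Student's law with $n-1$ degrees of freedom. If $t^2\ge\frac{1+\sqrt5}2(n-1)$, then $P(T>c_n^*(\gamma))\le\gamma$.

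## 6. PROOFS

The letters $c,C$ denote positive constants that may change from line to line.

*Proof of Lemma 3.1*

Let $\Psi(s)=P(|\zeta|\le s)$, with $\Psi^{-1}(1)=\infty$. The S-inequality (Latała and Oleszkiewicz, 1999) states that, for every closed, convex and symmetric set $\mathcal C'\subset\mathbb B$,

$$\Psi^{-1}\big(P(W\in a\mathcal C')\big)\ge a\,\Psi^{-1}\big(P(W\in\mathcal C')\big),\qquad a\ge1.$$

Put $k(s)=\Psi^{-1}(P(sW\in\mathcal C))$ for $s>0$. Taking $\mathcal C'=\mathcal C/s$ and $a=s/v$, we get

$$k(v)\ge(s/v)\,k(s),\qquad0<v\le s. \tag{6.1}$$

Let $\xi=|\zeta|$, and let $\xi'$ be an independent copy of $\xi$. Conditioning on $\zeta$ gives

$$P(\zeta W\in\mathcal C,\ W\in D)\le E\min\{\Psi(k(\xi)),\Psi(z)\}=P(\xi'\le k(\xi),\ \xi'\le z)$$

and

$$P(\zeta W\in\mathcal C,\ |\zeta|\le z)=P(\xi'\le k(\xi),\ \xi\le z).$$

The two events on the right agree on $\{\xi\le z,\xi'\le z\}$. If $\xi'\le k(\xi)$ and $0<\xi'\le z<\xi$, then (6.1) yields $k(\xi')\ge(\xi/\xi')k(\xi)\ge\xi$. Therefore

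$$P(\xi'\le k(\xi),\ \xi'\le z<\xi)\le P(\xi\le k(\xi'),\ \xi'\le z<\xi)=P(\xi'\le k(\xi),\ \xi\le z<\xi'),$$

where the last step interchanges $\xi$ and $\xi'$. Adding the common part proves the lemma. □

*Proof of Theorem 3.1*

There is a finite measure $\Lambda$ on $[0,\infty)$ with $g(y)=g(0)+\Lambda([0,y))$. Convex order is preserved when the same affine map is applied to both sides. We may thus replace $g$ by $g_0(y)=\int\mathbb 1(y\le t)\,\Lambda(dt)$. Define

$$H_j=E\big[g_0(\|S\|)\mid\zeta_1,\dots,\zeta_j,W_{j+1},\dots,W_K\big],\qquad j=0,\dots,K.$$

We must show that $H_0\le_{cx}H_K$. All $H_j$ have the same mean, so it suffices to prove

$$E(H_{j-1}-a)_+\le E(H_j-a)_+,\qquad a\in\mathbb R,\ 1\le j\le K. \tag{6.2}$$

Fix $j$. For the rest of the proof, condition on $\zeta_1,\dots,\zeta_{j-1},W_{j+1},\dots,W_K$. Exactly one factor of each product $\zeta_iW_i$ with $i\ne j$ is now fixed. Hence $S'=\sum_{i\ne j}\zeta_iW_i$ is centered Gaussian and independent of $(\zeta_j,W_j)$.

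The function $\phi_t(x)=P(\|S'+x\|\le t)$ is even. It is upper semicontinuous by Fatou's lemma, and log-concave because Gaussian measures are log-concave (Borell, 1974). The sets $\mathcal C_{t,u}=\{\phi_t\ge u\}$, $0<u<1$, are therefore closed, convex and symmetric. Moreover,

$$f(x):=Eg_0(\|S'+x\|)=\int\!\!\int_0^1\mathbb 1(x\in\mathcal C_{t,u})\,du\,\Lambda(dt). \tag{6.3}$$

We have $H_{j-1}=E[f(\zeta_jW_j)\mid W_j]$ and $H_j=E[f(\zeta_jW_j)\mid\zeta_j]$. Write $\{H_{j-1}>a\}=\{W_j\in D\}$, and choose $z$ with $P(|\zeta_j|\le z)=P(W_j\in D)$. By Lemma 3.1 and (6.3),

$$\begin{aligned}E(H_{j-1}-a)_+&=E\big[(f(\zeta_jW_j)-a)\mathbb 1(W_j\in D)\big]\\&\le E\big[(f(\zeta_jW_j)-a)\mathbb 1(|\zeta_j|\le z)\big]\\&=E\big[(H_j-a)\mathbb 1(|\zeta_j|\le z)\big]\le E(H_j-a)_+.\end{aligned}$$

Integrating over the conditioning variables gives (6.2). □

*Proof of Corollary 3.1*

Let $\lambda_1,\dots,\lambda_K$ be the positive eigenvalues of the covariance matrix of $n^{-1/2}(\varepsilon_t-\bar\varepsilon)_{t\le n}$, with orthonormal eigenvectors $v_1,\dots,v_K$. These are orthogonal to $v_0=n^{-1/2}(1,\dots,1)$. With independent standard normal $\zeta_j$,

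$$n^{-1/2}(\varepsilon_t-\bar\varepsilon)=\sum_{j=1}^K\sqrt{\lambda_j}\,\zeta_jv_{j,t},\qquad R_n^2=\sum_{j=1}^K\lambda_j\zeta_j^2. \tag{6.4}$$

The vectors $W_j=\sum_tv_{j,t}(Y_t-\vartheta)$, $0\le j\le K$, are i.i.d. copies of $Y_1-\vartheta$. We have $T=\|W_0\|$, and the bootstrap sum equals $S=\sum_{j\ge1}\zeta_j\sqrt{\lambda_j}W_j$. So $T$ is independent of $\mu$. By Remark 1(ii), it is positive and has a continuous law.

Given the $\zeta_j$, the sum $S$ is distributed as $R_nW_0$. Thus $E[g(\|S\|)\mid\zeta_1,\dots,\zeta_K]=\bar g(R_n)$, and Theorem 3.1 gives (3.2). □

*Proof of Lemma 3.2*

(i) Since $T$ has a continuous law and is independent of $\mu$, Fubini's theorem shows that $(\mu\otimes\nu)\{y=Tr\}=0$ almost surely. The continuity claim follows from the portmanteau theorem. It also follows that $p(T,\mu,\nu)=\int g_T\,d\mu$ almost surely, where $g_t(y)=\nu((0,y/t))$ belongs to $\mathcal G$.

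Let $R\sim\nu$ be independent of $T$, let $(T',R')$ be an independent copy of $(T,R)$, and put $H(x)=P(T'/R'>x)$. Then

$$\bar g_t(r)=P(R'<rT'/t)=H(t/r).$$

Conditioning on $T$ and using (3.2), we obtain $E\psi(p(T,\mu,\nu))\le E\psi(H(T/R))$ for continuous convex $\psi$. Since $H$ is the continuous survival function of $T/R$, the variable $H(T/R)$ is uniform.

(ii) Let $Q(t)=P(T>t)$. Fix $t>0$, and put $u=Q(t)$ and $L_t=\mu((rt,\infty))$. By (3.2), $L_t\le_{cx}Q(rt/R)$. Since $Q(rt/R)\ge u$ on $\{R\ge r\}$,

$$E(u-L_t)_+\le E\big(u-Q(rt/R)\big)_+\le u\eta.$$

For $u>\gamma$, Markov's inequality gives $P(L_t\le\gamma)\le\eta u/(u-\gamma)$, which decreases in $u$. The variable $Q(T)$ is uniform and independent of $\mu$. With $u_0=\gamma+\sqrt{\gamma\eta}$, we conclude that

$$P(L_T\le\gamma)\le u_0+\frac{\eta u_0}{u_0-\gamma}=(\sqrt\gamma+\sqrt\eta)^2.\qquad□$$

*Proof of Lemma 3.3*

We combine the largest-gap moment bound of Doukhan and Louhichi (1999) with dyadic chaining. Since $F$ is continuous, we may pass to $F(X_t)$ and assume that $X_t$ is uniform on $[0,1]$. We may also assume that $|w_t|\le1$.

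For an interval $I$ of length $h$, put $Z_t=\mathbb 1(X_t\in I)-h$ and $S_w(I)=n^{-1/2}\sum_tw_tZ_t$. Let $b_r=\min(\beta(r),h)$, with $\beta(0)=1$. We have $|Z_t|\le1$ and $E|Z_t|\le2h$. So two products of the $Z_t$ separated by a gap $r$ have covariance at most $4b_r$ in modulus. If $s\le t\le u\le v$ has largest gap $r$, then

$$|EZ_sZ_tZ_uZ_v|\le4b_r+16\,b_{t-s}b_{v-u}.$$

At most $3n(r+1)^2$ such quadruples have largest gap $r$. Monotonicity of $\beta$ and (A1) give $\beta(r)\le Cr^{-3}$, whence $\sum_rb_r\le Ch^{2/3}$. Consequently,

$$ES_w(I)^4\le C(n^{-1}+h^{4/3}).$$

Let $D_j(w)$ be the maximum of $|S_w(I)|$ over the dyadic intervals of length $2^{-j}$. Then $ED_j(w)\le C\{(2^j/n)^{1/4}+2^{-j/12}\}$.

Choose $J$ with $\sqrt n\le2^J<2\sqrt n$, and write $\mathbf 1$ for the weights $w_t\equiv1$. If $I'$ is a subinterval of a dyadic interval $I$ of length $2^{-J}$, then

$$|S_w(I')|\le n^{-1/2}\sum_t\big(\mathbb 1(X_t\in I)+2^{-J}\big)\le D_J(\mathbf 1)+2.$$

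The supremum in the lemma is thus at most $\sum_{j=0}^JD_j(w)+D_J(\mathbf 1)+2$, whose expectation is bounded uniformly in $n$ and $w$. □

*Proof of Lemma 3.4*

By (6.4), $E\exp(-sR_n^2/\rho_n^2)=\prod_j(1+2s\lambda_j/\rho_n^2)^{-1/2}\le(1+2s)^{-1/2}$. Markov's inequality with $s=1/(2x^2)$, together with the definition of $\rho_n$, gives

$$\nu_n([0,x])\le\sqrt e\,x,\qquad\int r^2\,\nu_n(dr)\le1. \tag{6.5}$$

Both bounds pass to weak limits. After selecting a subsequence, we may assume that one of the following two cases holds.

*Case 1: $l_n/n\to0$.* By (A2), $\rho_n^2=1-\operatorname{var}(\bar\varepsilon)\to1$ and

$$\sum_j\lambda_j^2\le\max_j\lambda_j\le Cl_n/n. \tag{6.6}$$

Hence $\nu_n\to\delta_1$. By Theorem 2.1, $T_n\xrightarrow{d}\|G\|$, and $\mu_n$ converges in probability to the law of $\|G\|$. The two sides of (3.2) are then the same constant.

*Case 2: $l_n\ge bn$ for some $b\in(0,1]$.* We have $\rho_n^2=n^{-2}\sum_{s,t}(1-A_n(|s-t|))$. The pairs with $bn/4\le|s-t|\le bn/2$ show that $\rho_n^2\ge c(n/l_n)^q$ for large $n$. So the variables $e_t=(\varepsilon_t-\bar\varepsilon)/\rho_n$ satisfy

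$$E(e_s-e_t)^2\le C(|s-t|/n)^q. \tag{6.7}$$

Fix $M\ge2$ and split $\{1,\dots,n\}$ into the blocks $I_i=\{t:(i-1)n/M<t\le in/M\}$. Let $\bar e_i$ be the average of $e_t$ over $I_i$. By (6.7) and Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8),

$$E\max_i\max_{t\in I_i}|e_t-\bar e_i|\le\Delta_M:=CM^{-q/2}\sqrt{\log M}.$$

Put $G_{n,i}(x)=n^{-1/2}\sum_{t\in I_i}(\mathbb 1(X_t\le x)-F(x))$. Let $\mu_{n,M}$ be the conditional law of $\|\sum_i\bar e_iG_{n,i}\|$, and $\nu_{n,M}$ the law of $(n^{-1}\sum_i|I_i|\bar e_i^2)^{1/2}$. Write $d$ for the bounded Lipschitz metric. Applying Lemma 3.3 conditionally on the multipliers, and using $\|\cdot\|\le C\|\cdot\|_\infty$, we get

$$E\,d(\mu_n,\mu_{n,M})+d(\nu_n,\nu_{n,M})\le C\Delta_M. \tag{6.8}$$

Next let $n\to\infty$ with $M$ fixed. Removing the last $\lfloor n^{1/4}\rfloor$ observations of each block changes $G_{n,i}$ by at most $n^{-1/4}$. The joint law of the shortened blocks is within $M\beta(\lfloor n^{1/4}\rfloor)$, in total variation, of the product of their laws. Theorem 2.1(i) therefore yields

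$$(G_{n,1},\dots,G_{n,M})\xrightarrow{d}M^{-1/2}(Y_1,\dots,Y_M),$$

where the $Y_i$ are independent copies of $G$.

Since $\sum_te_t=0$, (6.7) shows that the variances of the $\bar e_i$ are bounded. Along a diagonal subsequence, $(\bar e_1,\dots,\bar e_M)$ thus converges in law, for every $M$, to a centered Gaussian vector $(w_1,\dots,w_M)$. This vector satisfies $\sum_iw_i=0$ and, by (6.7),

$$1-CM^{-q}\le M^{-1}\sum_iEw_i^2\le1.$$

The law of $\|\sum_iw_ih_i\|$ depends continuously on the functions $h_i$ and on the covariance matrix of $w$. It follows that

$$(T_n,\mu_{n,M},\nu_{n,M})\xrightarrow{d}(T^{(M)},\mu^{(M)},\nu^{(M)}).$$

The limit is the triple of Corollary 3.1 for the sample $Y_1,\dots,Y_M$ and the multipliers $w$. For large $M$, it is dominated.

By (6.8), the laws of these limit triples form a Cauchy sequence in the bounded Lipschitz metric over a complete separable space. They converge to the law of some $(T,\mu,\nu)$. Again by (6.8), $(T_n,\mu_n,\nu_n)$ has the same limit. Independence of $T$ and $\mu$ is preserved, $T$ is distributed as $\|G\|$, and $\nu(\{0\})=0$ by (6.5).

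For continuous $g\in\mathcal G$ and continuous convex $\psi$, both sides of

$$E\psi\Big(\int g\,d\mu^{(M)}\Big)\le\int\psi(\bar g(r))\,\nu^{(M)}(dr)$$

converge as $M\to\infty$. This proves (3.2) for continuous $g$. Every $g\in\mathcal G$ is an increasing pointwise limit of continuous members of $\mathcal G$, so bounded convergence gives (3.2) in general. □

*Proof of Theorem 3.2*

By Lemmas 3.4 and 3.2(i), every subsequence of $(p_n)$ has a further subsequence that converges in law to some $p(T,\mu,\nu)\le_{cx}U$. This gives the inequality. If $l_n/n\to0$, the limit is the survival function of $T$ evaluated at $T$, which is uniform. □

*Proof of Theorem 4.1*

We have $P(T_n>M_{n,B}^*)=E(1-p_n)^B$. The function $(1-u)^B$ is convex with integral $1/(B+1)$, which proves (i). Further,

$$\{p_n<\gamma\}\subset\{T_n>c_n^*(\gamma)\}\subset\{p_n\le\gamma\}. \tag{6.9}$$

The convex function $(2\gamma-u)_+/\gamma$ dominates $\mathbb 1(u\le\gamma)$ and has integral at most $2\gamma$. This proves (ii). Lemma 3.4 and (6.5) show that $T_n^*$ is unconditionally tight, and (iii) follows by the union bound and Markov's inequality. The last assertion follows from $p_n\xrightarrow{d}U$ and (6.9). □

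*Proof of Corollary 4.1*

The $p$-value is now $\int p_n(l)\,\Pi_n(dl)$, where $p_n(l)$ is the $p$-value for bandwidth $l$. Choose $L_n\to\infty$ with $\Pi_n(\{l<L_n\})\to0$. Theorem 3.2 applies to every sequence $l_n\ge L_n$, so

$$\limsup_n\sup_{l\ge L_n}E\psi(p_n(l))\le\int_0^1\psi(u)\,du.$$

Jensen's inequality gives (1.1). The rest follows as in the preceding proof. □

*Proof of Theorem 4.2*

Suppose first that $l_n/n\to0$. From (6.4), $Ee^{-sR_n^2}\le\exp(-s\rho_n^2+s^2\sum_j\lambda_j^2)$ for $s>0$. With (6.6), this gives, for each $x>0$,

$$P(R_n^2\le\rho_n^2-x)\le\exp(-cx^2n/l_n)=o(\eta_n).$$

Hence $\liminf r_n\ge1$. Since $R_n\xrightarrow{P}1$ and $\eta_n\le1/4$, we get $r_n\to1$. Also $\gamma_n\to\gamma$. Theorem 2.1 and Remark 1(ii) now give the convergence of both critical values, and $P(T_n>k_n^*)\to\gamma$.

It remains to consider subsequences along which $l_n/n$ is bounded away from zero. The ratio $r_n/\rho_n$ is bounded by (6.5). We may thus assume that the convergence in Lemma 3.4 holds and that $\eta_n\to\eta>0$, $\gamma_n\to\gamma'>0$ and $r_n/\rho_n\to r$. Then $\nu((0,r))\le\eta$ and $\sqrt{\gamma'}+\sqrt\eta=\sqrt\gamma$.

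On $\{T_n>k_n^*\}$ we have $\mu_n((r_nT_n/\rho_n,\infty))\le\gamma_n$. The map $(s,\mu)\mapsto\mu((s,\infty))$ is lower semicontinuous. The portmanteau theorem and Lemma 3.2(ii) give

$$\limsup_nP(T_n>k_n^*)\le P\{\mu((rT,\infty))\le\gamma'\}\le\gamma.\qquad□$$

*Proof of Theorem 4.3*

By Corollary 3.1, Lemma 3.2 applies without passing to a limit. Part (i) of the lemma gives the first two bounds as in the proof of Theorem 4.1, and part (ii) gives the third.

Let $\mathbb B=\mathbb R$. By scaling, we may assume unit variance and $\|\cdot\|=|\cdot|$. Then $T=|Z|$ and $\mu$ is the conditional law of $R|\zeta|$ given $R$, where $Z,\zeta$ are standard normal, $R=(\sum_j\lambda_jW_j^2)^{1/2}\sim\nu$, and the three are independent. With a further independent $R'\sim\nu$,

$$p(T,\mu,\nu)=P\big(|\zeta|/R'\ge|Z|/R\ \big|\ Z,R\big). \tag{6.10}$$

This variable is uniform, which gives the asserted equality. □

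*Proof of Theorem 5.1*

For $x\in[0,1]$, let $\tau(x)=\min(x,1-x)$. Then $P(X_t\le x\mid S_t)-x=(1-2S_t)\tau(x)$. Hence $G$ is distributed as $G^0+\sigma Z\tau$, where $G^0$ is a Brownian bridge, $Z$ is an independent standard normal variable and $\sigma^2=2\theta/(1-\theta)$.

Call a triple *scalar* if it has the form described before (6.10). Consider any limit triple from the proof of Lemma 3.4, and rescale $T$ and $\mu$ by $2/\sigma$. This does not change $p$.

In Case 2 of that proof, delete the bridge components of $Y_1,\dots,Y_M$. Since $\|\tau\|=1/2$, the rescaled triple at stage $M$ becomes the scalar triple associated with $\nu^{(M)}$. Since $\int r\,\nu^{(M)}(dr)\le1$, the deletion moves each of its first two components by at most $2E\|G^0\|/\sigma$ in mean. Letting $M\to\infty$, we find that the law of the rescaled limit is within $C/\sigma$, in the bounded Lipschitz metric, of that of the scalar triple associated with $\nu$. In Case 1, the same holds with $R=1$.

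Now let $\theta_k\to1$, and choose any limit triple for each $\theta_k$. By (6.5), the measures $\nu$ converge along a subsequence to a law on $(0,\infty)$ with second moment at most 1. Along this subsequence, the rescaled triples converge in law to a scalar triple. The map $p$ is almost surely continuous there, and its value is uniform by (6.10). Since the choices were arbitrary, (i) follows.

For (ii), (A2) gives $A_n(r)\ge1/2$ for $r\le cn$. As $A_n\ge0$, $\operatorname{var}(\bar\varepsilon)$ is bounded away from zero. So there is $\rho\in(0,1)$ with $\rho_n\le\rho$ for large $n$. The event $\{T_n>d_n^*(\gamma)\}$ then contains $\{\mu_n([T_n/\rho,\infty))<\gamma\}$. The latter condition defines an open set of pairs $(t,\mu)$ that is invariant under common rescaling.

Let $\bar\Phi$ be the standard normal tail function, and let $2\bar\Phi(z)=\gamma$. The portmanteau theorem, applied first in $n$ and then in $k$, reduces the claim to a bound for scalar triples with $ER^2\le1$. For these,

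$$P\{\mu([T/\rho,\infty))<\gamma\}=2E\bar\Phi(z\rho R)\ge2\bar\Phi(z\rho)>\gamma,$$

because $x\mapsto\bar\Phi(z\rho\sqrt x)$ is convex and decreasing. □

*Proof of Proposition 5.1*

In the proof of Corollary 3.1, we now have $K=n-1$ equal eigenvalues. Define the seminorm $N(x)=\|\sum_{j=0}^Kx_jW_j\|$ on $\mathbb R^{K+1}$, and let $u_0=(1,0,\dots,0)$. Then $T=N(u_0)$. A replicate equals $N((0,\zeta))/|\zeta'|$, where $\zeta,\zeta'$ are independent standard normal vectors in $\mathbb R^K$. Define $a\in(0,\pi/2)$ by $\tan a=\sqrt K/t$. The assumption on $t$ is equivalent to $\tan a\le\cos a$.

If $v$ maximizes $N$ on the unit sphere of a subspace, a supporting functional at $v$ shows that

$$N(x)\ge N(v)\,|\langle v,x\rangle|\quad\text{on that subspace.} \tag{6.11}$$

For a unit vector $u$, let $L(u)$ be the maximum of $N$ over unit vectors orthogonal to $u$. By (6.11), $c_n^*(\gamma)\ge L(u_0)\,t/\sqrt K$. So $T>c_n^*(\gamma)$ implies that $u_0$ belongs to the symmetric set

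$$\mathcal E=\{u:|u|=1,\ L(u)<N(u)\tan a\}.$$

The law of $N$ is rotation invariant. It therefore suffices to show that $\mathcal E$ has normalized surface measure at most $\gamma$ for every seminorm $N$.

Let $u,u'\in\mathcal E$ form an angle $\varphi\le\pi/2$, with $N(u)\le N(u')$. Decomposing $u'$ along $u$ and its orthogonal complement gives $N(u')\le N(u)(\cos\varphi+\sin\varphi\tan a)$. Hence $\varphi\le2a$. By symmetry, any two points of $\mathcal E$ form an angle of at most $2a$ or at least $\pi-2a$.

Let $v$ maximize $N$ on the whole sphere. For $u\in\mathcal E$, (6.11) gives $\sin\angle(u,v)<\tan a\le\cos a$. Thus $\mathcal E=\mathcal E_+\cup(-\mathcal E_+)$, where every point of $\mathcal E_+$ is at an angle less than $\pi/2-a$ from $v$. Two points of $\mathcal E_+$ form an angle less than $\pi-2a$, so $\mathcal E_+$ has diameter at most $2a$.

By the spherical isodiametric inequality (see Böröczky and Sagmeister, 2020), a set of diameter at most $2a<\pi$ has no larger measure than a cap of angular radius $a$. Two opposite caps of this radius have total measure $P(|t_K|>\sqrt K\cot a)=\gamma$, where $t_K$ has Student's law with $K$ degrees of freedom. □
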